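\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\widehat{\Psi}_n}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}
\title{\bf A short proof of the limit theorems for kernel $M$-estimation
with right censored ergodic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
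\maketitle

\begin{abstract}
\noindent This note gives a short proof of the almost sure rate and the
asymptotic normality of the censored kernel $M$-estimator of Chaouch, La\"ib
and Ould Sa\"id for stationary ergodic data. Monotonicity reduces both results
to one martingale, evaluated at two points for the rate and at one point for
the limit law. The Kaplan--Meier weights are handled by binomial calculations
with the lifetimes held fixed, so no limit theorem for the Kaplan--Meier
estimator is used. The printed statements need two repairs: the bias exponent
when $d\ge2$, and a tail condition for the rate that appears only in the
original proof. Examples show that the statements fail without them.
\end{abstract}

\section{Introduction}

Let $T$ be a real response and $X$ a covariate in $\R^d$, $d\ge1$. Given a
bounded increasing function $\psi$, the $\psi$-regression of $T$ at a point
$x$ is the root in $\theta$ of
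\begin{equation}\label{Psi}
\Psi(x,\theta):=\E[\psi(T-\theta)\mid X=x]=0.
\end{equation}
It is a robust substitute for the conditional mean, and it is estimated by
solving a kernel-weighted sample version of \eqref{Psi}.

For complete data, this approach goes back to Huber \cite{Huber} for location
and to H\"ardle \cite{Hardle} for regression. Collomb and H\"ardle \cite{CH}
treated mixing sequences, and La\"ib and Ould Sa\"id \cite{LO} ergodic ones.
Under right censoring, one may weight each uncensored response by the inverse
of its probability of being observed, as in Koul, Susarla and Van Ryzin
\cite{KSV} and Carbonez, Gy\"orfi and van der Meulen \cite{CGV}. Chaouch,
La\"ib and Ould Sa\"id \cite{CLO} combined these weights with ergodicity.
Their main results are an almost sure rate and a central limit theorem for the
estimated root (Theorems 3.5 and 3.8 there; all our references are to the
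arXiv version). Later variants with functional covariates include \cite{ALO},
for independent censored data, and \cite{AKL}, for complete ergodic data.

The proof in \cite{CLO} passes through eight lemmas. It uses a covering
argument in $\theta$, a Taylor expansion of the estimated score, and the
convergence of the derivative of that score. It also quotes a law of the
iterated logarithm for the Kaplan--Meier estimator. That law concerns
independent samples on a fixed interval, whereas here the lifetimes are
dependent and the weights are needed up to the largest observation.

The proof below needs none of these steps. Since the estimated score is
monotone, its sign at a nonrandom point tells on which side the root lies.
This leaves one martingale to study, and one error term due to the estimated
weights. For the error term we condition on all the lifetimes, which makes
their dependence irrelevant. The weight of the $r$th largest lifetime then has
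an error of order $r^{-1/2}$. Any $N$ observations have $N$ different ranks,
so their total error is at most of order $\sum_{r\le N}r^{-1/2}\le2\sqrt N$.
Each theorem uses one lemma making this precise.

The sign argument is Huber's \cite{Huber}, and the centering by conditional
expectations follows \cite{LO,LL,CLO}. The product formulas for the weights
are classical \cite{KM,Efron}, as is their martingale structure \cite{Gill}.
Lemma \ref{lem:prob} contains a conditional form of an inequality of Mauro
\cite{Mauro}, and uses the standard comparison of the $L^1$, Hellinger and
Kullback distances \cite[Section 2.4]{Tsy}; both are proved on the spot. For
other Kaplan--Meier bounds, see \cite{Zhou} for non-identically distributed
data and \cite{BLM,Goldberg} for exponential inequalities in the i.i.d.\ case.

Section 2 defines the estimator. Section 3 states the results and compares
them with those of \cite{CLO}. Section 4 justifies the two repairs and is not
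used elsewhere. Section 5 contains the proofs.

\section{The robust estimator under right censoring}

Let $(X_i,T_i)_{i\ge1}$ be a stationary ergodic sequence of copies of $(X,T)$.
Let $(C_i)_{i\ge1}$ be i.i.d.\ and independent of that sequence, with
continuous survival function $\Gb$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and
$\delta_i=\one\{T_i\le C_i\}$. The right endpoints of the laws of $T$ and
$C_1$ are denoted by $\zeta_F$ and $\zeta_G$. The true and estimated weights
are
\[
V_i=\frac{\delta_i}{\Gb(Y_i)},\qquad W_i=\frac{\delta_i}{\Gb_n(Y_i-)},
\qquad\text{where}\quad
\Gb_n(t-)=\prod_{j\le n:\,Y_j<t}
\Big(1-\frac{1-\delta_j}{\#\{l\le n:Y_l\ge Y_j\}}\Big).
\]
An expression with a factor $\delta_i=0$ is read as zero. Taking the left
limit of the Kaplan--Meier estimator matters only at the largest observation,
where the convention of \cite{CLO} would divide by zero.

Fix $x\in\R^d$. With a kernel $k$, a bandwidth $b_n$ and the Euclidean norm,
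put $K_i=k(\|X_i-x\|/b_n)$ and
\[
\hP(\theta)=\frac{\sum_{i=1}^nK_iW_i\,\psi(Y_i-\theta)}{\sum_{i=1}^nK_i}
\qquad(0/0:=0).
\]
Under the assumptions below, $\psi$ is continuous, strictly increasing and
takes both signs. Hence either $\hP\equiv0$, or $\hP$ is continuous and
strictly decreasing with a unique zero $\hth$. In the second case
\begin{equation}\label{sign}
\hth\le\theta\iff\hP(\theta)\le0.
\end{equation}
In the first case we give $\hth$ an arbitrary value.

\section{Main results}

Write $N=nb_n^d$, $\F_i=\sigma(X_j,T_j:j\le i)$ and
$\G_i=\F_i\vee\sigma(X_{i+1})$. Let $\theta_0$ solve \eqref{Psi}, let
$\CC=[\theta_0-\tau,\theta_0+\tau]$ with $\tau>0$, and let $\V$ be a
neighborhood of $x$. The first four assumptions serve both theorems.

\begin{itemize}
\item[\bf(H1)] $\PP(\|X-x\|\le r)=O(r^d)$ as $r\to0$, and there is a constant
$h>0$ such that, for each $u\in(0,1]$,
\[
N^{-1}\sum_{i=1}^n\PP(\|X_i-x\|\le ub_n\mid\F_{i-1})\to hu^d\quad\text{a.s.}
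\]
\item[\bf(H2)] $b_n\to0$ and $N/\log n\to\infty$. The kernel $k\ge0$ is
continuous on $[0,1]$, vanishes on $(1,\infty)$, and $k(0)>0$.
\item[\bf(H3)] $\psi$ is bounded, continuous and strictly increasing.
$\Psi(x,\cdot)$ is $C^1$ on $\CC$, with
$\Gamma:=-\partial_\theta\Psi(x,\theta_0)>0$. For some $\alpha,\gamma>0$,
\[
|\Psi(u,\theta)-\Psi(x,\theta)|\le\gamma\|u-x\|^\alpha
\qquad(u\in\V,\ \theta\in\CC).
\]
\item[\bf(H4)] $\E[\psi(T_i-\theta)\mid\G_{i-1}]=\Psi(X_i,\theta)$ a.s.\ for
each $\theta\in\CC$.
\item[\bf(H5)] (For the rate.) For some $g>0$, $\Gb(T)\ge g$ a.s.\ on
$\{X\in\V\}$.
\item[\bf(H6)] (For the limit law.)
$\sup_{u\in\V}\E[\Gb(T)^{-1-\varsigma}\mid X=u]<\infty$ for some
$\varsigma\in(0,1]$. For each $\theta\in\CC$, the function
$\M(u,\theta):=\E[\psi^2(T-\theta)/\Gb(T)\mid X=u]$ is continuous at $u=x$,
and $\E[\psi^2(T_i-\theta)/\Gb(T_i)\mid\G_{i-1}]=\M(X_i,\theta)$ a.s.
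\end{itemize}

\begin{remark}\label{rem:hyp}
These conditions ask for no more than is used in \cite{CLO}, whose assumptions
are labeled (A0)--(A8).

Condition (H1) follows from (A1) and the case $j=1$ of (A2), with
$h=c_0h(x)$. Here (A1) is read as in the proofs of \cite{CLO}: for Euclidean
balls, uniformly in $i$, and with $h(x)>0$. Conditions (H2)--(H4) follow from
(A3)--(A6), after changing the sign of $\psi$ if necessary. Taken literally,
(A6)(ii) asks for a bounded $\psi$ with $|\psi'|$ bounded away from zero on
$\R$, which is impossible. Of this derivative bound we keep only the
consequence $\Gamma>0$. Under (A6), $\Gamma=\E[\psi'(T-\theta_0)\mid X=x]$.

Condition (H6) follows from (A6)--(A8), the H\"older exponent in (A7) being
positive. To get the moment bound, apply (A8)(ii) at two values
$\theta_1\ne\theta_2$, and note that $|\psi(t-\theta_1)|+|\psi(t-\theta_2)|$
is bounded away from zero.

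Condition (H5) is a local form of $\Gb(\zeta_F)>0$. The latter is not listed
among the assumptions of \cite{CLO}, but it is invoked in the proof of Lemma
5.5 there. Section \ref{ex2} shows that (H5) cannot simply be omitted.
\end{remark}

\subsection{Almost sure rate of convergence}

\begin{theorem}\label{thm:rate}
Assume {\rm(H1)--(H5)}, and put $\rho_n=b_n^\alpha+\sqrt{\log n/(nb_n^d)}$.
Almost surely, $\hP$ has a unique zero for all large $n$, and
\[
\hth-\theta_0=O(\rho_n).
\]
Moreover, $\sup_{\theta\in\CC}|\hP(\theta)-\Psi(x,\theta)|=O(\rho_n)$ almost
surely.
\end{theorem}

\subsection{Asymptotic normality}

\begin{theorem}\label{thm:clt}
Assume {\rm(H1)--(H4)}, {\rm(H6)} and $nb_n^{d+2\alpha}\to0$, and put
\[
\sigma^2(\theta)=\big[\M(x,\theta)-\Psi^2(x,\theta)\big]\,
\frac{\int_0^1k^2(u)u^{d-1}\,du}{h\,d\,\big(\int_0^1k(u)u^{d-1}\,du\big)^2}.
\]
Then $\hP$ has a unique zero with probability tending to one, and
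\[
\sqrt{nb_n^d}\,(\hth-\theta_0)\tod
\mathcal N\big(0,\sigma^2(\theta_0)/\Gamma^2\big).
\]
Moreover,
$\sqrt{nb_n^d}\,(\hP(\theta)-\Psi(x,\theta))\tod\mathcal N(0,\sigma^2(\theta))$
for each $\theta\in\CC$.
\end{theorem}

\begin{remark}
The assertions on $\hth$ are Theorems 3.5 and 3.8 of \cite{CLO}, and those on
$\hP$ are Theorems 3.4 and 3.7. The variances printed there omit the
normalizing constant $c_0$, and the square on $\Psi$ is missing in Theorem 3.7.

For a H\"older exponent $\alpha_1$, the printed bias is $b_n^{d\alpha_1}$ and
the printed bandwidth condition is $nb_n^{1+2\alpha_1d}\to0$. These agree with
ours when $d=1$. For any $d$, the printed forms follow from ours if (H3) holds
with $\alpha=d\alpha_1$. With $\alpha=\alpha_1$ they are false in general
(Section \ref{ex1}).

Theorem \ref{thm:clt} needs neither $b_n^d\log\log n\to0$ nor
$\Gb(\zeta_F)>0$. For instance, it allows Gaussian errors with exponential
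censoring.
\end{remark}

\section{Two examples}

In both examples the data are i.i.d., $x=0$, and $\psi$ is smooth, bounded and
strictly increasing, with $\psi(t)=t$ on $[-3,3]$. Then
$\hth=\sum K_iW_iT_i/\sum K_iW_i$. Assumptions (A0)--(A6) of \cite{CLO}, read
as in Remark \ref{rem:hyp}, hold with $\alpha_1=1$ and any kernel allowed
there.

\subsection{Example 1: on the bias exponent}\label{ex1}

Let $X$ be uniform on the unit disc of $\R^2$ and $T=\|X\|+\epsilon$, with
$\epsilon$ uniform on $[-1,1]$ and independent of $X$. Let $C_1$ be uniform on
$[3,4]$. Then $\theta_0=0$, all $W_i$ equal $1$, and (A7)--(A8) hold too. Take
$b_n=n^{-2/9}$, so that $nb_n^5\to0$ as required in \cite{CLO}, while
$\sqrt{\log n/N}=o(b_n)$. By Chebyshev's inequality,
\[
\hth/b_n\to\int_0^1k(u)u^2\,du\Big/\int_0^1k(u)u\,du>0
\quad\text{in probability}.
\]
This contradicts both the rate $b_n^2+\sqrt{\log n/N}$ and the tightness of
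$\sqrt N\,\hth$.

\subsection{Example 2: on the tail condition}\label{ex2}

Let $X$ and $T$ be independent and uniform on $[-1,1]$ and $[0,1]$. Take
$\Gb(t)=(1-t)^3$ on $[0,1]$ and $b_n=n^{-1/2}$, so that $\theta_0=1/2$ and
$N=\sqrt n$. The bounds \eqref{binom} and \eqref{L1} below give
$\E|W_i-V_i|\le2\int_0^1\min(1,n^{-1/2}y^{-2})\,dy\le4n^{-1/4}$. Hence
\[
(\hth-\tfrac12)\sum K_iW_i=\sum K_iV_i(T_i-\tfrac12)+O_\PP(\sqrt N),
\qquad \sum K_iW_i=O_\PP(N).
\]
We have $\PP(V_i>v)=v^{-4/3}/4$ for $v\ge1$. So each of the $n$ independent
terms $K_iV_i(T_i-\frac12)$ exceeds $N^{3/4}$ with probability at least $c/n$,
for some $c>0$, and vanishes with probability tending to one. Subtract an
independent copy and apply L\'evy's inequality for independent symmetric
variables, $\PP(\max|Z_i|>a)\le2\PP(|\sum Z_i|>a)$. It shows that the sum of
these terms is not $o_\PP(N^{3/4})$. Thus $\hth-\theta_0$ is not even
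$o_\PP(N^{-1/4})$.

\section{Proofs}

Besides the ergodic theorem, we use three classical results.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. If the $Z_i$ are
independent, centered and lie in intervals of lengths $c_i$, then
$\PP(|\sum Z_i|\ge a)\le2\exp(-2a^2/\sum c_i^2)$.
\item \emph{Freedman's inequality} \cite{Freedman}. If the $Z_i$ are
martingale differences with $|Z_i|\le c$, and $Q$ is the sum of their
conditional variances, then
$\PP(|\sum Z_i|\ge a,\ Q\le v)\le2\exp(-a^2/(2v+2ca))$.
\item \emph{The martingale central limit theorem} \cite[Corollary 3.1]{HH}.
Let $(Z_{ni})_{i\le n}$ be martingale differences for a fixed filtration. If
the sum of their conditional variances tends in probability to a constant
$s^2\ge0$, and $\sum_i\E|Z_{ni}|^{2+\varsigma}\to0$, then
$\sum_iZ_{ni}\tod\mathcal N(0,s^2)$.
\end{itemize}

Throughout, $n$ is large and $c$ denotes a nonrandom constant that may change
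from line to line. Put
\[
I_n=\{i\le n:\|X_i-x\|\le b_n\},\qquad \Err_n=\sum_{i\in I_n}|W_i-V_i|.
\]
Let $\E_{i-1}$ be expectation given $\F_{i-1}$ and $C_1,\dots,C_{i-1}$. On
functions of $(X_i,T_i,C_i)$ it agrees with expectation given $\F_{i-1}$. For
$i\in I_n$ we have $\Gb(T_i)>0$, and integrating out $C_i$ turns $V_i^p$ into
$\Gb(T_i)^{1-p}$.

By (H1), almost surely the measures
$N^{-1}\sum_i\PP(\|X_i-x\|/b_n\in\cdot\mid\F_{i-1})$, restricted to $[0,1]$,
converge weakly to the measure with density $hd\,u^{d-1}$. Thus
\begin{equation}\label{kappa}
N^{-1}\sum_{i=1}^n\E_{i-1}K_i^j\to\kappa_j:=hd\int_0^1k^j(u)u^{d-1}\,du>0
\quad\text{a.s.}\qquad(j=1,2),
\end{equation}
and the event $\Omega_n=\{\sum_i\E_{i-1}\one\{i\in I_n\}\le2hN\}$ occurs
a.s.\ for all large $n$. Suppose that $\eta_i$ is a function of
$(X_i,T_i,C_i)$ with $|\eta_i|\le c\,\one\{i\in I_n\}$. Since $\log n=o(N)$,
Freedman's inequality with $v=2c^2hN$ gives, uniformly in such functions,
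\begin{equation}\label{freed}
\PP\Big(\Big|\sum_{i=1}^n(\eta_i-\E_{i-1}\eta_i)\Big|\ge4c\sqrt{hN\log n},\
\Omega_n\Big)\le2n^{-4+o(1)}\le n^{-3}.
\end{equation}
In particular, by the Borel--Cantelli lemma,
\begin{equation}\label{count}
|I_n|/N\to h\quad\text{and}\quad N^{-1}\sum_{i=1}^nK_i\to\kappa_1
\quad\text{a.s.}
\end{equation}

The martingale behind both theorems is
\[
S_n(\theta)=\sum_{i=1}^n\big(\xi_i(\theta)-\E_{i-1}\xi_i(\theta)\big),
\qquad \xi_i(\theta)=K_i\big\{V_i\psi(T_i-\theta)-\Psi(x,\theta)\big\}.
\]
By (H3) and (H4), $|\E_{i-1}\xi_i(\theta)|\le\gamma b_n^\alpha\E_{i-1}K_i$.
As $\psi$ is bounded, it follows that on $\Omega_n$, for $\theta\in\CC$,
\begin{equation}\label{dec}
\Big|\big(\hP(\theta)-\Psi(x,\theta)\big)\sum_{i=1}^nK_i-S_n(\theta)\Big|
\le c\,(Nb_n^\alpha+\Err_n).
\end{equation}

To bound $\Err_n$, condition on $\F_n$ and relabel the sample so that the
lifetimes are $t_1\ge\dots\ge t_n$, with ties in any order. This relabeling is
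used only in the two lemmas. The $C_j$ remain i.i.d., and a.s.\ they differ
from each other and from the $t_l$. Put $t_{n+1}=-\infty$, $g_l=\Gb(t_l)$ and
\[
A_l=\#\{j\le l:C_j\ge t_{l+1}\},\qquad B_l=\#\{j\le l:C_j\ge t_l\}.
\]
Between $t_{l+1}$ and $t_l$, censoring reduces the number at risk from $A_l$
to $B_l$, one at a time. The corresponding Kaplan--Meier factors telescope to
$B_l/A_l$. Since $A_n=n$ and $A_{l-1}=B_l-\delta_l$, we obtain
\begin{equation}\label{prod}
W_r=\delta_r\prod_{l=r}^n\frac{A_l}{B_l}=\frac{\delta_r\mu_r}{B_r}
=\mu_r-\mu_{r-1},\qquad\text{where}\quad
\mu_r=n\prod_{l=r+1}^n\Big(1-\frac{\delta_l}{B_l}\Big).
\end{equation}

The first lemma serves for the rate.

\begin{lemma}\label{lem:as}
Under {\rm(H1)}, {\rm(H2)} and {\rm(H5)}, almost surely
$\Err_n\le c\sqrt{N\log n}$ for all large $n$.
\end{lemma}

\begin{proof}
Consider only the ranks $r$ with $g_r\ge g$. They form a final segment of
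$\{1,\dots,n\}$ containing $I_n$. For these ranks, $B_r$ is binomial with
parameters $(r,g_r)$, and the $V_r$ are independent with mean $1$ and values
in $[0,1/g]$. Put $e_r=g^{-1}\sqrt{2\log n/r}$. By Hoeffding's inequality and
$\sum_{l>r}l^{-2}\le1/r$, outside an event of conditional probability at most
$4n^{-3}$, all these ranks satisfy
\[
\Big|\frac{B_r}{rg_r}-1\Big|\le e_r,\qquad
\Big|\sum_{l=r+1}^n\frac{V_l-1}{l}\Big|\le e_r.
\]
Let $m=\lceil8g^{-2}\log n\rceil$. The implied constants below depend only on
$g$. For $l\ge r\ge m$ we have $e_l\le1/2$ and $B_l\ge lg/2\ge2$, so
$-\log(1-\delta_l/B_l)=V_l/l+O(e_l/l)$. Also $\sum_{l>r}e_l/l\le2e_r$ and
$\log(n/r)=\sum_{l=r+1}^n1/l+O(1/r)$. Therefore, for $r\ge m$,
\[
\log\frac{\mu_r}{r}=\sum_{l=r+1}^n\frac{1-V_l}{l}+O(e_r)=O(e_r),
\qquad
W_r=V_r\,\frac{\mu_r}{r}\,\frac{rg_r}{B_r}=V_r+O(e_r).
\]
If $I_n$ contains ranks below $m$, then $g_m\ge g$, and by \eqref{prod} these
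ranks contribute at most $\mu_m+m/g=O(m)$ to $\Err_n$. Since
$\sum_{r\in I_n}r^{-1/2}\le2\sqrt{|I_n|}$, we get
$\Err_n=O(\sqrt{|I_n|\log n}+\log n)$. The Borel--Cantelli lemma and
\eqref{count} finish the proof.
\end{proof}

The second lemma serves for the limit law.

\begin{lemma}\label{lem:prob}
Under {\rm(H1)}, {\rm(H2)} and {\rm(H6)}, $\Err_n=o_\PP(\sqrt N)$.
\end{lemma}

\begin{proof}
\emph{One weight.} We use twice the elementary formula
\begin{equation}\label{binom}
\E\frac1{1+\mathrm{Bin}(a-1,p)}=\frac{1-(1-p)^a}{ap}\le\frac1{ap}.
\end{equation}
Fix $r$ with $g_r>0$, and let $\E^*$ denote expectation given $\F_n$ and
$\delta_r=1$. Put $p_l=g_l/g_{l+1}$ and $L=\prod_{l=r}^np_lA_l/B_l$. By
\eqref{prod}, $W_r=V_rL$, so $\E[|W_r-V_r|\mid\F_n]=\E^*|L-1|$.

Under $\E^*$, for $l\ge r$, the variable $A_l-1$ is
$\mathrm{Bin}(l-1,g_{l+1})$. Given $(C_j\wedge t_{l+1})_{j\le n}$, which
determine $A_l$ and the factors of $L$ with index above $l$, the variable
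$B_l-1$ is $\mathrm{Bin}(A_l-1,p_l)$. By \eqref{binom}, each factor of $L$ has
conditional mean at most $1$, so $\E^*L\le1$. Using $\log y\le y-1$ and then
\eqref{binom} again,
\[
-\E^*\log L\le\sum_{l=r}^n\E^*\Big(\frac{B_l}{p_lA_l}-1\Big)
=\sum_{l=r}^n\frac{1-p_l}{p_l}\,\E^*\frac1{A_l}
\le\sum_{l=r}^n\frac1l\Big(\frac1{g_l}-\frac1{g_{l+1}}\Big)=:v_r.
\]
Consequently $\E^*(\sqrt L-1)^2\le2\E^*(1-\sqrt L)\le-\E^*\log L\le v_r$,
while $\E^*(\sqrt L+1)^2\le4$. The Cauchy--Schwarz inequality and
$\E^*L\le1$ give
\begin{equation}\label{L1}
\E\big[|W_r-V_r|\bigm|\F_n\big]\le2\min(1,\sqrt{v_r}),\qquad
v_r=\int_{-\infty}^{t_r}\frac{d(1/\Gb)(t)}{R(t)},
\end{equation}
where $R(t)=\#\{l\le n:t_l\ge t\}$. So far we have used only $g_r>0$.

\emph{Summation.} Given $\varepsilon>0$, the continuity of $\Gb$ provides
$s<\zeta_F\wedge\zeta_G$ with $\Gb(s)-\Gb(\zeta_F)\le\varepsilon$. Split the
integral at $s$, and use
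$(1-g_r/\Gb(s))_+\le\min(1,\varepsilon/g_r)\le(\varepsilon/g_r)^{\varsigma/2}$:
\[
v_r\le\frac1{\Gb(s)R(s)}+\frac1r\Big(\frac1{g_r}-\frac1{\Gb(s)}\Big)_+
\le\frac1{\Gb(s)R(s)}+\frac{\varepsilon^{\varsigma/2}}{r\,g_r^{1+\varsigma/2}}.
\]
Let $U_n=\sum_{r\in I_n}g_r^{-1-\varsigma}$. Then $|I_n|\le U_n$, and
$\E U_n=O(N)$ by (H1) and (H6). H\"older's inequality, with
$p=4(1+\varsigma)/(2+\varsigma)>2$ and its conjugate $q<2$, yields
\[
\sum_{r\in I_n}\big(r\,g_r^{1+\varsigma/2}\big)^{-1/2}
\le\Big(\sum_{r\le|I_n|}r^{-q/2}\Big)^{1/q}U_n^{1/p}
\le c\,|I_n|^{1/q-1/2}U_n^{1/p}\le c\sqrt{U_n}.
\]
Hence, with $c$ depending only on $\varsigma$,
\[
\E[\Err_n\mid\F_n]\le\frac{2U_n}{\sqrt{\Gb(s)R(s)}}
+c\,\varepsilon^{\varsigma/4}\sqrt{U_n}.
\]
By the ergodic theorem, $R(s)/n\to\PP(T\ge s)>0$, so the first term is
$O_\PP(N/\sqrt n)=o_\PP(\sqrt N)$. As $\varepsilon$ is arbitrary,
$\E[\Err_n\mid\F_n]=o_\PP(\sqrt N)$. The conditional Markov inequality gives
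the result.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
By (H5), $|\xi_i(\theta)|\le c\,\one\{i\in I_n\}$ for all $\theta$. Let
$\Theta_n\subset\CC$ be nonrandom sets of at most $n$ points. Apply
\eqref{freed} at each point, and then the Borel--Cantelli lemma. Together with
\eqref{count}, \eqref{dec} and Lemma \ref{lem:as}, this shows that a.s., for
all large $n$,
\[
\max_{\theta\in\Theta_n}|\hP(\theta)-\Psi(x,\theta)|\le c_1\rho_n,
\]
where the nonrandom constant $c_1>0$ does not depend on the sets $\Theta_n$.

Take the two points $\theta_n^\pm=\theta_0\pm2c_1\rho_n/\Gamma$. Since
$\Psi(x,\theta_n^\pm)=\mp(2+o(1))c_1\rho_n$, eventually
$\hP(\theta_n^+)<0<\hP(\theta_n^-)$. So $\hP$ has a unique zero, and
$|\hth-\theta_0|<2c_1\rho_n/\Gamma$.

For the last assertion, take instead $n$ equally spaced points including the
endpoints of $\CC$. As $\hP$ is monotone and $\Psi(x,\cdot)$ is Lipschitz, the
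supremum over $\CC$ exceeds the maximum over these points by $O(1/n)$ at most.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
Let $\theta_n\to\theta$ be a nonrandom sequence in $\CC$, and write
$\xi_i=\xi_i(\theta_n)$. By (H4) and (H6),
\[
\E[\xi_i^2\mid\G_{i-1}]=K_i^2\big\{\M(X_i,\theta_n)
-2\Psi(X_i,\theta_n)\Psi(x,\theta_n)+\Psi^2(x,\theta_n)\big\}.
\]
The function $\psi$ is bounded, monotone and continuous, so $\psi^2$ is
uniformly continuous. With (H3) and (H6), this shows that the expression in
braces tends to $\M(x,\theta)-\Psi^2(x,\theta)$, uniformly over $i\in I_n$.
Also $\sum_i(\E_{i-1}\xi_i)^2=O(Nb_n^{2\alpha})$ a.s. By \eqref{kappa}, the
sum of the conditional variances of the terms of $S_n(\theta_n)/\sqrt N$
therefore tends to
$\kappa_2[\M(x,\theta)-\Psi^2(x,\theta)]=\kappa_1^2\sigma^2(\theta)$. Next, by
(H1) and (H6),
\[
\sum_{i=1}^n\E|\xi_i-\E_{i-1}\xi_i|^{2+\varsigma}
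\le c\,\E\sum_{i\in I_n}\Gb(T_i)^{-1-\varsigma}=O(N)=o(N^{1+\varsigma/2}).
\]
So the martingale central limit theorem applies. The right side of \eqref{dec}
is $o_\PP(\sqrt N)$, by Lemma \ref{lem:prob} and $Nb_n^{2\alpha}\to0$. In view
of \eqref{count},
\[
\sqrt N\big(\hP(\theta_n)-\Psi(x,\theta_n)\big)\tod
\mathcal N(0,\sigma^2(\theta)).
\]
A constant sequence gives the last assertion of the theorem.

Now take $\theta_n=\theta_0+z/\sqrt N$ with $z\ne0$. Then
$\sqrt N\,\Psi(x,\theta_n)\to-\Gamma z$, so
$\sqrt N\,\hP(\theta_n)\tod\sigma(\theta_0)Z-\Gamma z$ with $Z$ standard
normal. This limit has no atom at zero, even if $\sigma(\theta_0)=0$. Hence
$\PP(\hP\equiv0)\to0$, and \eqref{sign} gives
\[
\PP\big(\sqrt N(\hth-\theta_0)\le z\big)
=\PP\big(\hP(\theta_n)\le0\big)+o(1)
\to\PP\big(\sigma(\theta_0)Z/\Gamma\le z\big).
\]
Convergence for every $z\ne0$ is the required convergence in distribution.
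\end{proof}

\end{document}
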